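# SGD That Converges to a Global Minimum Follows a Convex Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2019) observed that stochastic gradient descent (SGD) follows a star-convex path toward its own output, and deduced convergence from this property. We ask whether the implication can be reversed, and what happens if every iterate is used as a reference point. For the square loss, we prove that a convergent run with reshuffling is, from some iteration on, *exactly* a run of SGD on smooth convex losses. This holds almost surely if the loss decays like $k^{-p}$ with $p>2$ and the limiting tangent kernel is connected. It can fail for $p=2$, for a disconnected kernel, and for a fixed data order. For analytic networks of any depth and width, with generic labels and initialization, convergence of a stable run to zero loss is therefore equivalent to eventual star-convexity, and to eventual convexity, of its path. For wide networks, the path is convex from the first iteration with high probability. We also treat mini-batches and give a partial analogue for the cross-entropy loss.

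## 1 Introduction

The loss of an overparameterized network is typically nonconvex in every neighborhood of a global minimizer (Liu et al., 2022). Nevertheless, Zhou et al. (2019) found that the sampled loss satisfies the convexity inequality between the current iterate and the final one during most of training. They called this a star-convex path and proved convergence under that assumption. Their supplementary experiments show that the epochwise version survives when the final iterate is replaced by several earlier checkpoints.

This raises a question. Does the inequality hold with *every* iterate as the reference point? If so, there are convex losses that produce the very same run, and the values and gradients that SGD sees carry no evidence of nonconvexity. We show that this happens, and that it is a consequence of convergence.

### 1.1 Our Contributions

We first show that a run whose loss decays fast enough is eventually epochwise star-convex, for every data order (Theorem 1). We then prove our main result: under reshuffling and a mild condition on the kernel, the tail of such a run is almost surely a run on smooth convex losses (Theorem 2). Each hypothesis is needed (Proposition 2).

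For generic labels and initialization, the hypotheses hold automatically, and convergence becomes equivalent to each of the path properties (Theorem 3). For wide networks, the entire path is convex with high probability (Theorem 4). To our knowledge, these are the first proofs that neural network training follows an iterationwise star-convex path. Theorem 5 concerns the cross-entropy loss.

### 1.2 Related Work

Convexity along training paths has been measured by Kleinberg et al. (2018), Guille-Escuret et al. (2023) and Tran et al. (2024). The first two papers note that using the run's own output as the reference may bias the test. Schaipp et al. (2025) and Bu et al. (2026) find that convex bounds predict neural loss curves. Nguyen and Tran (2023) and Hermant (2026) derive rates from assumed path conditions.

The closest theorem is the aiming condition of Liu et al. (2023), proved near minimizers with quadratic growth and for wide networks. It concerns the *average* loss and the *nearest* minimizer, and it has an additive error when the minimizer is fixed. Other forms of hidden convexity use proxy losses (Frei and Gu, 2021) or change the metric (Boumal et al., 2026). Our inequalities are exact and Euclidean, and they hold for individual losses between pairs of iterates.

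Chemnitz and Engel (2024) study the stability of SGD through random matrix products. They show that a nonsingular connected kernel gives strong irreducibility and contraction under independent sampling. Proposition 1 is the counterpart for reshuffling, where single steps are not available as generators. Lemma 4 is a locally uniform form of the estimate behind Guivarc'h's regularity theorem (see Benoist and Quint, 2016). Lemma 2 is the usual lazy-training argument (Chizat et al., 2019). The proof of Theorem 5 adapts the margin and alignment arguments of Lyu and Li (2020) and Ji and Telgarsky (2020).

## 2 Problem Setup and Preliminaries

We minimize $f=\frac1n\sum_{i=1}^n\ell_i$ over $\mathbb R^d$. Except in Section 5, we assume the following.

**Assumption 1.** $\ell_i=\frac12r_i^2$, where $r(x)=F(x)-y$, the labels are $y\in\mathbb R^n$, and the network $F:\mathbb R^d\to\mathbb R^n$ has a locally Lipschitz Jacobian $J$.

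Let $\mathcal X^*=\{r=0\}$, and let $K(x)=J(x)J(x)^\top$ be the tangent kernel. Fix a batch size $b$ such that $N=n/b\ge2$ is an integer. Epoch $B$ consists of the iterations $NB\le k<N(B+1)$. Its batches $S_k$ are cut from a fresh uniform permutation of the samples. With $\ell_S=\sum_{i\in S}\ell_i$, the update is
$$x_{k+1}=x_k-\eta\nabla\ell_{S_k}(x_k).$$
The algorithm analyzed by Zhou et al. is the case $b=1$.

**Definition 1 (Star-convex path).** For $x^*\in\mathcal X^*$, let
$$e_k=\ell_{S_k}(x_k)+\langle x^*-x_k,\nabla\ell_{S_k}(x_k)\rangle .$$
The path is *eventually iterationwise star-convex* if, for some $x^*$, $e_k\le0$ for all large $k$. It is *eventually epochwise star-convex* if, for some $x^*$, the sum of $e_k$ over every late epoch is nonpositive.

This is the quantity that Zhou et al. measure. Their formal iterationwise definition ranges over all minimizers of the sampled loss, whereas we use one reference point, as their experiments do.

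**Definition 2 (Convex path).** The path is *$\Lambda$-convex from $k_0$* if there are $x^*\in\mathcal X^*$ and convex functions $\tilde\ell_1,\dots,\tilde\ell_n$ on $\mathbb R^d$, with $\Lambda$-Lipschitz gradients, such that
$$\tilde\ell_i=\ell_i\quad\text{and}\quad\nabla\tilde\ell_i=\nabla\ell_i$$
at $x^*$ and at every $x_k$ with $k\ge k_0$ and $i\in S_k$. It is *fully* $\Lambda$-convex if this also holds for $i\notin S_k$.

On a convex path, SGD applied to the $\tilde\ell_i$ from $x_{k_0}$, with the same batches, reproduces every iterate and every sampled loss. In particular, $e_k\le0$ for $k\ge k_0$.

A positive semidefinite matrix $K$ is *stable* if $\eta\|K_{SS}\|<1$ for every batch $S$. If the batch losses are $L$-smooth and $\eta<1/L$, the kernel is stable at every point of $\mathcal X^*$. We call $K$ *connected* if the graph with edges $\{ij:K_{ij}\ne0\}$ is connected.

## 3 Star-convex Path at the Epoch Level

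We make no growth assumption on the landscape, and use a condition on the run instead.

**Definition 3 (Fast run).** A run is *fast* if $x_k\to x^*$, the kernel $K(x^*)$ is stable, and $\sum_k\sqrt{\ell_{S_k}(x_k)}<\infty$.

The sum is finite whenever the loss is $O(k^{-p})$ for some $p>2$.

**Theorem 1 (Epochwise star-convexity).** On every fast run, whatever the permutations,
$$\sum_{k\in\text{epoch }B}e_k=-(1+o(1))\sum_{k\in\text{epoch }B}\ell_{S_k}(x_k)\qquad(B\to\infty).$$

Thus, late in a fast run, the epochwise test simply returns minus the training loss.

## 4 Convex Path at the Iteration Level

### 4.1 Convergence Implies a Convex Path

Single iterations are more delicate. For $r_i(a,z)=a+z^2$, star-convexity toward the origin fails throughout the region $-3z^2<a<-z^2$, which meets every neighborhood of the origin. We must show that SGD eventually avoids all such regions. The reason is reshuffling.

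Let $K$ be stable of rank $p$. Write $K=GG^\top$, where $G\in\mathbb R^{n\times p}$ has rows $g_i^\top$. For a permutation $\pi$ with batches $S_1,\dots,S_N$, set
$$A_S=I-\eta\sum_{i\in S}g_ig_i^\top,\qquad P_\pi=A_{S_N}\cdots A_{S_1}.$$
We call $K$ *mixing* if all $K_{ii}>0$ and the semigroup generated by the $P_\pi$ has two properties:

- It is *strongly irreducible*: it preserves no finite union of proper nonzero subspaces.
- It is *proximal*: some element has a simple eigenvalue of strictly largest modulus.

**Proposition 1 (Mixing kernels).**

1. For $b=1$, every stable connected $K$ is mixing.
2. For every $b$, there is a polynomial $\Psi$ such that every stable $K\succ0$ with $\Psi(\eta K)\ne0$ is mixing. If $K\succ0$ is connected and has simple spectrum, then $\Psi(\eta K)\neq0$ for all but finitely many $\eta$.

**Theorem 2 (Convex path).** Almost surely, the following holds. If the run is fast and $K(x^*)$ is mixing, then for every $\Lambda>\max_iK_{ii}(x^*)$ the path is $\Lambda$-convex from some $k_0$. If $K(x^*)$ also has no zero entry, the path is fully $\Lambda$-convex from some $k_0$.

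The kernel may be singular. One may take $\Lambda<1/\eta$, so for $b=1$ the learning rate is also admissible for the convex losses.

The proof has three steps. Convexity between two iterates reduces to a lower bound on the difference of their residuals. That difference is approximately a coefficient of a random matrix product. Such a coefficient is too small only with summable probability.

**Proposition 2 (Each hypothesis is needed).** Let $b=1$ and $d=2$. In each case below, there are polynomial residuals for which SGD converges to the unique minimizer, the limiting kernel is stable, and $e_k>0$ every time sample 1 is drawn.

1. The kernel is mixing, the data are reshuffled, and $f(x_k)\asymp k^{-2}$.
2. The run is fast, the data are reshuffled, and the kernel is disconnected.
3. The run is fast, the kernel is mixing, and the data order is fixed.

#### Discussion

Zhou et al. emphasize that convergence along a star-convex path is deterministic. Theorem 1 shows that the epochwise property is deterministic too, while Proposition 2 shows that the iterationwise property can require randomness.

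The functions $\tilde\ell_i$ depend on the realized run. Hence pathwise inequalities of convex optimization transfer to the network, but bounds in expectation need not.

### 4.2 Equivalence for Generic Labels

**Theorem 3 (Equivalence).** Let $F$ be real analytic, and assume one of the following.

- $b=1$, no entry of $K(\cdot)$ vanishes identically, and $\eta>0$ is arbitrary.
- $b>1$, at some parameter the kernel is positive definite with simple spectrum and no zero entry, and $\eta$ avoids a certain finite set.

Then, for almost every $y$ and almost every $x_0$, the following holds almost surely. If $\limsup_k\eta\|K_{SS}(x_k)\|<1$ for every batch $S$, these statements are equivalent:

1. SGD converges to a point of $\mathcal X^*$.
2. The path is eventually epochwise star-convex.
3. The path is eventually iterationwise star-convex.
4. The path is fully $\Lambda$-convex from some $k_0$, for some $\Lambda<1/\eta$.

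The first case covers every fully connected network with an analytic activation (such as tanh, GELU or softplus) and an output bias, because all $K_{ij}(0)\ge1$.

### 4.3 Convex Path from the First Iteration

**Theorem 4 (Entire path).** Let $K^0\succ0$ be mixing and let $\Lambda>\max_iK^0_{ii}$. There are $C,\alpha>0$, depending only on $K^0,\eta,b,\Lambda$, with the following property. Let $x_0$ be random and independent of the permutations. Let $\mathcal E$ be an event determined by $x_0$, and let $\epsilon,R,D>0$ be such that:

1. On $\mathcal E$, we have $\|K(x_0)-K^0\|\le\epsilon$ and $\|r(x_0)\|\le R$, and $J$ is $(\epsilon/R)$-Lipschitz within distance $CR$ of $x_0$.
2. $\mathbb P(\mathcal E,\ r(x_0)/R\in V)\le D\operatorname{vol}(V)$ for all Borel sets $V$.

Then, with probability at least $\mathbb P(\mathcal E)-C(1+D)\epsilon^\alpha$, SGD converges and its path is $\Lambda$-convex from $k_0=0$, with $x^*$ its limit.

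**Corollary 1 (Wide networks).** Let $F_i=W^{-1/2}\sum_{l=1}^Wv_l\tanh\langle w_l,z_i\rangle$, with all weights trained and initialized as independent standard Gaussians. Suppose the inputs $z_i$ are pairwise nonparallel unit vectors with a connected Gram matrix. Fix any labels, $b=1$ and $\eta\le1$. Then the entire path is $1$-convex with probability $1-O(W^{-\alpha'})$, for some $\alpha'>0$. On this event, $e_k\le0$ for every $k\ge0$.

## 5 Cross-entropy Loss

Let $\ell_i=\log(1+\sum_le^{-q_{il}})$, where $q_{il}$ is the margin of sample $i$ against the wrong class $l$. There is no finite minimizer, so we consider convergence in direction.

**Theorem 5 (Convex chords).** Let all $q_{il}$ be positively homogeneous of degree $h>0$. Suppose that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v$, and that each $q_{il}$ is positive and $C^2$ near $v$. Then, whatever the permutations, there are $k_0$ and $T_0$ such that every $\ell_i$ is convex on the segment $[x_k,x_j]$ whenever $k\ge k_0$ and $j\ge k+T_0$.

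Hence the star-convexity test against any final iterate $x_T$ is passed at all iterations $k_0\le k\le T-T_0$. This is weaker than Definition 2, since it omits nearby pairs of iterates.

## 6 Conclusion

For smooth networks with the square loss, convergence generically forces the SGD path to become convex. Late star-convexity is therefore not independent evidence of a benign landscape. Our results do not cover limits at a ReLU kink, and outside the wide regime they do not bound $k_0$. Why star-convexity appears so early in practice remains open.

# Supplementary Materials

Positive constants $c,C$ may change from line to line. Write $\rho_k=r(x_k)$, let $D_S$ be the coordinate projection onto $S$, and put $M_S(K)=I-\eta KD_S$. Then $M_S(K)G=GA_S$. If $\bar J_k$ is the average of $J$ over $[x_k,x_{k+1}]$, then
$$\rho_{k+1}=\big(I-\eta\bar J_kJ(x_k)^\top D_{S_k}\big)\rho_k. \tag{1}$$

For stable $K$ we have $0\prec A_S\preceq I$. Moreover, $\|A_Su\|=\|u\|$ only if $u\perp g_i$ for all $i\in S$, in which case $A_Su=u$. Any $2N$ consecutive batches contain every sample, so
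$$\|A_{S_{k+2N-1}}\cdots A_{S_k}\|\le\theta_0<1, \tag{2}$$
where $\theta_0$ does not depend on $k$ or on the permutations.

## A Proof of Theorem 1

**Lemma 1.** On a fast run, let $u_k=x_k-x^*$. Then $x^*\in\mathcal X^*$, and $\|\rho_k\|\asymp\|u_k\|$ for large $k$. There are $C_0\ge1$ and $\theta\in(0,1)$ such that, for large $k$ and all $j\ge k$,
$$\|\rho_j\|\le C_0\theta^{j-k}\|\rho_k\|. \tag{3}$$

*Proof.* Let $s_k=\|D_{S_k}\rho_k\|$, so that $\sum s_k<\infty$. Every sample is drawn infinitely often, hence $r(x^*)=0$ and
$$J(x_k)u_k=\rho_k+O(\|u_k\|^2). \tag{4}$$
By (4) and stability, for large $k$,
$$\|u_{k+1}\|^2\le\|u_k\|^2-2\eta s_k^2+Cs_k\|u_k\|^2+\eta s_k^2\le(1+Cs_k)\|u_k\|^2 .$$
So $\|u_j\|\le2\|u_k\|$ for all $j\ge k$, once $k$ is large.

Let $\Pi$ be the orthogonal projection onto $\ker J(x^*)$. Since $\Pi J(x^*)^\top=0$, we have $\|\Pi(u_{j+1}-u_j)\|\le Cs_j\|u_j\|$. Summing over $j\ge k$ gives $\|\Pi u_k\|=o(\|u_k\|)$, and therefore $\|\rho_k\|\asymp\|u_k\|$.

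The update linearized at $x^*$ is the identity on $\ker J(x^*)$ and acts as $A_{S_k}$ on the orthogonal complement. By (2), $\|u_{k+2N}\|\le(\theta_0+o(1))\|u_k\|$, which yields (3). ∎

To prove Theorem 1, note that (4) gives $e_k=-\frac12s_k^2+O(\|u_k\|^3)$. Each sample is drawn in epoch $B$, and step $k$ has length $O(s_k)$. Hence $\|\rho_{NB}\|\le C\sum s_k$, where the sum is over the epoch. By Lemma 1, the errors in that epoch total $O(\|\rho_{NB}\|^3)=o(\sum s_k^2)$. ∎

We also record a sufficient condition for (3).

**Lemma 2.** Let $K^0\succ0$ be stable. There are $\epsilon_0,C_0,C_1>0$ and $\theta\in(0,1)$ with the following property. Suppose that $\|K(x_s)-K^0\|\le\epsilon\le\epsilon_0$, that $\|\rho_s\|\le R$, and that $J$ is $(\epsilon/R)$-Lipschitz on the ball of radius $C_1R$ about $x_s$. Then, for all permutations, the later iterates stay in this ball and converge to some $x^*\in\mathcal X^*$. For $k\ge s$, (3) holds and $\|x_k-x^*\|\le C_1\|\rho_k\|$.

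*Proof.* Here $G$ is invertible. By (2), there are $\delta_0,C_0,\theta$ such that (3) holds for as long as $\|\rho_{k+1}-M_{S_k}(K^0)\rho_k\|\le\delta_0\|\rho_k\|$. Put $\mu=\|K^0\|^{1/2}+1$ and $C_1=\eta\mu C_0/(1-\theta)$. For small $\epsilon_0$, we have $\|J\|\le\mu$ on the ball, and by (1) the $\delta_0$ condition holds for steps inside it. Step $k$ has length at most $\eta\mu\|\rho_k\|$. Induction on $k$ and summation finish the proof. ∎

## B Proof of Proposition 1

Let $\Gamma$ be the group generated by the $P_\pi$. Reversing $\pi$ transposes $P_\pi$, so $\Gamma^\top=\Gamma$. Call a subspace *periodic* if its $\Gamma$-orbit is finite. Strong irreducibility means that only $0$ and $\mathbb R^p$ are periodic.

Periodic subspaces are closed under intersections, orthogonal complements and the action of $\Gamma$. A periodic subspace is invariant under every symmetric positive definite $T\in\Gamma$. Indeed, some power of $T$ preserves it, and $T$ is a polynomial in that power.

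**Item 1.** Connectedness gives $g_i\neq0$, and we may assume $p\ge2$. Call $E=\operatorname{span}(g_i,g_j)$ an *edge plane* if $g_i,g_j$ are neither parallel nor orthogonal. By connectedness, each $g_i$ lies in an edge plane.

For such a plane, let $X=A_iA_j$ and $Z=XX^{-\top}$. Comparing two permutations that differ in their last two entries shows that $Z\in\Gamma$. It is the identity on $E^\perp$ and has determinant one.

On $E$, the matrix $X$ has positive eigenvalues, and $X-X^\top=\kappa\Omega$, where $\Omega$ is the quarter turn and $\kappa\ne0$. This has two consequences.

- $Z$ is not symmetric. On $E$ we have $Z=I+\kappa\Omega X^{-\top}$, which is symmetric only if $\operatorname{tr}X^{-\top}=0$.
- $Z$ is not orthogonal. Otherwise $X$ would be normal with real spectrum, hence symmetric.

So $T=Z^\top Z\in\Gamma$ has two eigenlines $L_1,L_2\subset E$ with reciprocal eigenvalues different from $1$, and it is the identity on $E^\perp$. Thus $\Gamma$ is proximal.

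Suppose now that $U$ is a nontrivial periodic subspace. Being $T$-invariant, it is the sum of its intersections with $L_1$, $L_2$ and $E^\perp$. If every edge plane lay in $U$ or $U^\perp$, connectedness would put all $g_i$ in the same one of the two, which is impossible. So for some edge plane, after relabeling, $U\cap E=L_1$ and $U^\perp\cap E=L_2$.

Since $ZU$ and $ZU^\perp$ are periodic, $Z$ permutes $L_1$ and $L_2$. It swaps them, as it is not symmetric. In particular, no nontrivial subspace is $\Gamma$-invariant. Moreover, $L_1=U\cap ZU^\perp$ is periodic.

Each line $\gamma L_1$, $\gamma\in\Gamma$, is $T$-invariant, so it is equal or orthogonal to $L_1$. If $\gamma L_1\not\perp\gamma'L_1$, then $\gamma^\top\gamma'L_1=L_1=\gamma^\top\gamma L_1$, so $\gamma L_1=\gamma'L_1$. These lines span $\mathbb R^p$, and hence are the axes of an orthonormal basis. In this basis, every element of $\Gamma$ is monomial.

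For $l\ne i,j$, placing sample $l$ last shows that $Z_l=A_lZA_l^{-1}\in\Gamma$. This monomial matrix has eigenvalues $\pm\sqrt{-1},1,\dots,1$, so it swaps two axes and fixes the others pointwise. Hence $\operatorname{ran}(Z_l-I)=A_lE$ is orthogonal to $\ker(Z_l-I)=A_lE^\perp$. This gives $A_l^2E=E$, and so $A_lE=E$. On $E=L_1\oplus L_2$, write
$$Z=\begin{pmatrix}0&-t\\1/t&0\end{pmatrix},\quad Z_l=\begin{pmatrix}0&-t'\\1/t'&0\end{pmatrix},\quad A_l=\begin{pmatrix}a_1&a_0\\a_0&a_2\end{pmatrix}.$$
The equation $A_lZ=Z_lA_l$ gives $a_1t=a_2t'$ and $a_0(1/t+t')=0$. Since $a_1,a_2>0$, we get $tt'>0$ and $a_0=0$.

So all these $A_l$ preserve $L_1$ and $L_2$. As $X\prod_{l\ne i,j}A_l\in\Gamma$, the restriction $X|_E$ is monomial. Its trace is positive, so it is diagonal, contradicting $\kappa\ne0$. This proves strong irreducibility.

Finally, the Zariski closure of a subsemigroup of $GL_p(\mathbb R)$ is a group, and an irreducible subsemigroup is proximal whenever its Zariski closure is (Goldsheid and Margulis, 1989; Benoist and Quint, 2016, Chapter 6). Here the closure contains $T$.

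**Item 2.** For $K\succ0$, the matrices $Q_\pi=GP_\pi G^{-1}$ are products of the $M_S(K)$, so they are polynomial in $\eta K$. Fix a permutation $\pi_0$ with reversal $\bar\pi_0$, and let $\nu=(2^n)!$. Define $\Psi=\Psi_1\Psi_2$ as follows.

- $\Psi_1$ is the discriminant of the characteristic polynomial of $Q_{\bar\pi_0}Q_{\pi_0}$.
- $\Psi_2$ is the sum of the squared $n^2\times n^2$ minors of the matrix whose columns are the words of length at most $n^2$ in the $Q_\pi^\nu$.

Thus $\Psi_2\ne0$ exactly when the $P_\pi^\nu$ generate the full matrix algebra.

If $\Psi_1\ne0$, then $T=P_{\pi_0}^\top P_{\pi_0}$ has simple positive spectrum. It is proximal and has only $2^n$ invariant subspaces. A periodic subspace therefore has an orbit of size at most $2^n$, and is preserved by all $P_\pi^\nu$. If also $\Psi_2\ne0$, it is trivial.

Now let $K$ be connected with simple spectrum. Put $H_i=g_ig_i^\top$, $H_S=\sum_{i\in S}H_i$ and $H=G^\top G$. As $\eta\to0$,
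$$\frac{I-T}\eta\to2H,\qquad\frac{I-P_\pi^\nu}\eta\to\nu H,\qquad\frac{P_\pi^\nu-P_{\pi'}^\nu}{\eta^2}\to\pm\nu[H_S,H_{S'}],$$
where $\pi'$ exchanges two consecutive batches $S,S'$ of $\pi$. The first limit gives $\Psi_1\ne0$ for small $\eta$.

Averaging $[H_S,H_{S'}]$ over $S'$ disjoint from $S$, and then over $S\ni i$, gives a nonzero multiple of $[H_i,H]$. In an eigenbasis of $H$, polynomials in $H$ give all diagonal matrices. Multiplying $[H_i,H]$ by these on both sides recovers the off-diagonal entries of $H_i$. So the algebra generated by the limits contains every $H_i$. Products along paths of the graph then give every $g_ig_j^\top$, and hence every matrix.

Generating the full algebra is an open condition, so $\Psi_2\ne0$ for small $\eta>0$. Therefore $\Psi(\eta K)$ is a nonzero polynomial in $\eta$. ∎

## C Proof of Theorem 2

We use the following extension theorem (Azagra et al., 2018, Theorem 2.4; for finite sets, see Taylor et al., 2017). Values $\ell$ and gradients $\nabla\ell$ prescribed on any subset of $\mathbb R^d$ extend to a convex function with $\Lambda$-Lipschitz gradient if all pairs in the subset satisfy
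$$\ell(x')-\ell(x)-\langle\nabla\ell(x),x'-x\rangle\ge\tfrac1{2\Lambda}\|\nabla\ell(x')-\nabla\ell(x)\|^2. \tag{5}$$

**Lemma 3.** Let $x,x'$ lie in a ball on which $J$ is $H$-Lipschitz and $\|\nabla r_i\|^2\le\Lambda_0<\Lambda$. Suppose that, for some $C\ge1$, $\sigma\ge0$ and $\tau\in(0,1]$,
$$|r_i(x)|,\ |r_i(x')|,\ \|x'-x\|\le C\sigma,\qquad|r_i(x')-r_i(x)|\ge\tau\sigma .$$
If $H\sigma/\tau^2$ is below a threshold depending only on $C,\Lambda_0,\Lambda$, then $\ell_i$ satisfies (5) for both orderings of the pair.

*Proof.* Let $\Delta=r_i(x')-r_i(x)$ and $\omega=C^3H\sigma/\tau^2$. The left side of (5) equals
$$\tfrac12\Delta^2+r_i(x)\big(\Delta-\langle\nabla r_i(x),x'-x\rangle\big)\ge\tfrac12(1-\omega)\Delta^2 .$$
Also,
$$\|\nabla\ell_i(x')-\nabla\ell_i(x)\|\le\sqrt{\Lambda_0}\,|\Delta|+HC^2\sigma^2\le(\sqrt{\Lambda_0}+\omega)|\Delta|.$$
So (5) holds for small $\omega$. The hypotheses are symmetric in $x,x'$. ∎

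**Lemma 4.** A mixing $K^0$ of rank $p$ has a compact neighborhood $\mathcal K$ among the positive semidefinite matrices of rank $p$, and there are $C,c,\beta_0>0$, such that the following holds. For $K=GG^\top\in\mathcal K$, let $Q$ be the product of the $M_S(K)$ over $m$ independent epochs. Then, for all $v\in\operatorname{ran}K$ and all $w$,
$$\mathbb P\big(|w^\top Qv|<e^{-\beta_0m}\|G^\top w\|\,\|v\|\big)\le Ce^{-cm}.$$

*Proof.* Let $Y_m$ be the corresponding product of the $P_\pi$, so that $w^\top QGu=\langle G^\top w,Y_mu\rangle$. For $K$ near $K^0$, the factor $G$ can be chosen near a fixed factor $G^0$. It therefore suffices to bound $|\langle u',Y_mu\rangle|$ from below for unit vectors $u,u'$, uniformly for $G$ near $G^0$. This is immediate for $p=1$.

For $p\ge2$, we use the theorems of Furstenberg and Guivarc'h–Raugi (Bougerol and Lacroix, 1985, Part A, Chapter III). For a finitely supported law on $GL_p(\mathbb R)$ generating a strongly irreducible proximal semigroup, there are $\lambda_1>\lambda_2$ such that
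$$\tfrac1m\mathbb E\log\|Y_mu\|\to\lambda_1\ \text{ uniformly in unit }u,\qquad\tfrac1m\mathbb E\log\|\wedge^2Y_m\|\to\lambda_1+\lambda_2 .$$
Hence there are $m_0\ge1$, $a\in\mathbb R$ and $\varepsilon>0$ such that, at $G^0$,
$$\min_{\|u\|=1}\mathbb E\log\|Y_{m_0}u\|>a,\qquad\mathbb E\log\|\wedge^2Y_{m_0}\|<2a-4\varepsilon .$$
By continuity, both inequalities persist near $G^0$.

Apply Azuma's inequality to blocks of $m_0$ epochs, noting that $Y_m^\top$ has the same law as $Y_m$. With $t=m/m_0$, outside probability $Ce^{-cm}$,
$$\|Y_mu\|,\ \|Y_m^\top u'\|\ge e^{(a-\varepsilon)t},\qquad\|\wedge^2Y_m\|\le e^{(2a-3\varepsilon)t}.$$

Let $\sigma_1\ge\sigma_2$ be the top singular values of $Y_m$. Write $Y_m=\sigma_1\phi\psi^\top+Y'$ with unit $\phi,\psi$ and $\|Y'\|=\sigma_2$. Then
$$\|Y_mu\|\,\|Y_m^\top u'\|\le\sigma_1^2|\langle\psi,u\rangle\langle\phi,u'\rangle|+2\sigma_1\sigma_2\le\sigma_1|\langle u',Y_mu\rangle|+3\sigma_1\sigma_2 .$$
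Since $\sigma_1\le1$ and $\sigma_1\sigma_2=\|\wedge^2Y_m\|$, we obtain $|\langle u',Y_mu\rangle|\ge\frac12e^{2(a-\varepsilon)t}$ for large $m$. Small $m$ are absorbed in $C$. ∎

Shrink $\mathcal K$ so that its members are stable and are nonzero in every entry where $K^0$ is. For $k<j\le\infty$, call $(i,k,j)$ *linked* if $K^0_{il}\ne0$ for some $l\in\bigcup_{k\le t<j}S_t$. This holds whenever $i\in S_k$, and it always holds if $K^0$ has no zero entry. Linked triples satisfy, uniformly on $\mathcal K$,
$$\|g_i-A_{S_k}\cdots A_{S_{j-1}}g_i\|\ge c, \tag{6}$$
where the product is zero for $j=\infty$. Indeed, the rightmost $\min(j-k,2N)$ factors strictly shorten $g_i$, and the others are nonexpansive. There are finitely many such short words, and $\mathcal K$ is compact.

Fix $C_0$ and $\theta$. Call the run *$\delta$-linear from $s$* if (3) holds for $j\ge k\ge s$ and some $K^*\in\mathcal K$ satisfies
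$$\|K(x_s)-K^*\|\le\delta,\qquad\operatorname{dist}(\rho_s,\operatorname{ran}K^*)\le\delta\|\rho_s\|,$$
$$\|\rho_{k+1}-M_{S_k}(K^*)\rho_k\|\le\delta\|\rho_k\|\quad(k\ge s).$$
Put $\rho_\infty=0$. Call epoch $B$ *$\tau$-separated* if $|(\rho_k-\rho_j)_i|\ge\tau\|\rho_k\|$ for all linked $(i,k,j)$ with $k$ in epoch $B$.

**Lemma 5.** There are $C,c,\beta>0$, depending only on $\mathcal K,C_0,\theta,\eta,b$, such that the following holds for all $B\ge m\ge1$. Outside an event of probability $Ce^{-cm}$, if the run is $e^{-\beta m}$-linear from $s=N(B-m)$, then epoch $B$ is $e^{-\beta m}$-separated.

*Proof.* We may assume that $m$ is large. The matrix $K^*$ can depend on the future, so we replace it by one known at time $s$. Let $\hat K$ be a measurably chosen nearest point of $\mathcal K$ to $K(x_s)$. Let $\hat\rho_s$ be the projection of $\rho_s$ onto $\operatorname{ran}\hat K$, and set
$$\hat\rho_{k+1}=M_{S_k}(\hat K)\hat\rho_k,\qquad\hat\rho_\infty=0.$$

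For $k$ in epoch $B$, we have $(\hat\rho_k-\hat\rho_j)_i=w^\top Q\hat\rho_s$. Here $Q$ is the product over epochs $B-m,\dots,B-1$, and, with all matrices formed from $\hat K$,
$$G^\top w=A_{S_{NB}}\cdots A_{S_{k-1}}\big(g_i-A_{S_k}\cdots A_{S_{j-1}}g_i\big). \tag{7}$$
For linked triples, (6) gives $\|G^\top w\|\ge c$.

Condition on $x_0$ and on all epochs other than these $m$. This fixes $\hat K$, $\hat\rho_s$, $w$ and the set of linked triples. Choose an integer $\chi$ with $\theta^\chi<e^{-\beta_0}$. By Lemma 4 and a union bound over $O(m)$ triples, outside probability $Ce^{-cm}$,
$$|(\hat\rho_k-\hat\rho_j)_i|\ge ce^{-\beta_0m}\|\hat\rho_s\| \tag{8}$$
for all linked triples with $j\le k+\chi m$ or $j=\infty$.

Now suppose the run is $\delta$-linear from $s$, with $\delta=e^{-\beta m}$. Then $\|\hat K-K^*\|\le2\delta$. The projection onto the range is Lipschitz on $\mathcal K$, because $\mathcal K$ is compact and of constant rank. So $\|\hat\rho_s-\rho_s\|\le C\delta\|\rho_s\|$, and by induction
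$$\|\hat\rho_j-\rho_j\|\le C^{j-s+1}\delta\|\rho_s\|.$$
For large $\beta$, this is $o(e^{-\beta_0m})\|\rho_s\|$ throughout $j\le k+\chi m$. Hence (8) holds with $\rho$ in place of $\hat\rho$ and a smaller $c$.

For $j>k+\chi m$, (3) gives $\|\rho_j\|=o(e^{-\beta_0m})\|\rho_s\|$, so the bound follows from the case $j=\infty$. Finally, $\|\rho_s\|\ge\|\rho_k\|/C_0$, and we may take $\beta>\beta_0$. ∎

*Proof of Theorem 2.* The mixing matrices of a given rank and zero pattern are covered by countably many sets $\mathcal K$ whose centers have that rank and pattern. Apply Lemma 5 with $m=\lfloor\sqrt B\rfloor$ to each such $\mathcal K$ and all rational $C_0,\theta$. By the Borel–Cantelli lemma, almost surely each of these choices has only finitely many exceptional epochs.

Consider a fast run with mixing limit. By Lemma 1, (1) and (4), it is $C\theta^s$-linear from every large $s$, with $K^*=K(x^*)$. For large $B$ we have $C\theta^{N(B-m)}\le e^{-\beta m}$. So every late epoch $B$ is $e^{-\beta\sqrt B}$-separated.

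For a linked triple with $k$ in epoch $B$, apply Lemma 3 to $x_k$ and $x_j$, where $x_\infty=x^*$. Take $\sigma=\|\rho_k\|$ and $\tau=e^{-\beta\sqrt B}$. Since $\sigma/\tau^2\to0$, (5) holds for all linked triples with $k$ large. These include every pair required by Definition 2, and the extension theorem provides the $\tilde\ell_i$. ∎

## D Proof of Proposition 2

Let $x=(a,z)$, $\eta=\frac12$ and $r_1=a+z^2$. Start at $z=\frac1{20}$, $a=-\frac32z^2$. In each example the origin is the only minimizer. When sample 1 is drawn,
$$e_k=-\tfrac12r_1(r_1+2z^2),$$
which is positive exactly when $t:=-r_1/z^2\in(0,2)$. Initially $t=\frac12$.

**Item 1.** Let $r_2=a+2z^2$. The limiting kernel is the all-ones matrix, which is mixing. A step on sample $i$ gives
$$a^+=a-\tfrac12r_i,\qquad z^+=z(1-ir_i),\qquad r_j^+=r_j-r_i\big[\tfrac12+ijz^2(2-ir_i)\big]. \tag{9}$$
Suppose $0<z\le0.1$ and $r_1<0<r_2$. Then $|r_1|+|r_2|=z^2$, and the bracket lies in $(\frac12,1)$. So the signs persist, and $t\in(0,1)$.

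The function $\Phi=\log z-3a$ changes by $\log(1-ir_i)+\frac32r_i$, which lies in $[-|r_i|,-|r_i|/2]$. Since $a<0$, we have $z\le e^\Phi\le e^{\Phi_0}<0.1$, which closes the induction. Also $z\asymp e^\Phi$.

A step on one sample increases the absolute residual of the other. So the two sampled values of $|r_i|$ in an epoch sum to $\Theta(z^2)$, and $e^{-2\Phi}$ increases by $\Theta(1)$ per epoch. Therefore $z^2\asymp1/k$ and $f\asymp k^{-2}$.

**Items 2 and 3.** For item 2, let $r_2=z/4$. The limiting kernel is diagonal, and a step on sample 2 multiplies $z$ by $\frac{31}{32}$.

For item 3, let $r_2=(z+a)/4$ and $r_3=(z-a)/4$, with the order $1,2,3$. The limiting kernel is connected, and steps 2 and 3 together multiply $x$ by $\frac{15}{16}$.

In both cases, these steps multiply $1+t=-a/z^2$ by a factor in $(1,1.1)$. By (9), a step on sample 1 gives $0<t^+<t/2$ and $z^+=z(1+tz^2)$. By induction, $0<t\le1$ at the start of each epoch, $0<t\le1.2$ whenever sample 1 is drawn, and $z$ decreases geometrically over epochs. So the run is fast. ∎

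## E Proof of Theorem 3

If $d<n$, then $\mathcal X^*$ is empty for almost every $y$, and all four statements fail. So let $d\ge n$.

Put $\psi(x)=\prod_{i,j}K_{ij}(x)$, multiplied by $\Psi(\eta K(x))$ if $b>1$. By the hypothesis and Proposition 1, $\psi$ is a nonzero analytic function, so its zero set is null. By Sard's theorem and the coarea formula, almost every $y$ has two properties:

- $K\succ0$ on $\mathcal X^*$.
- $\{\psi=0\}$ has zero $(d-n)$-dimensional measure in the manifold $\mathcal X^*$.

Fix such a $y$. The implications $4\Rightarrow3\Rightarrow2$ are immediate.

**$2\Rightarrow1$.** We have $\|\nabla\ell_S\|^2\le2\|K_{SS}\|\ell_S$. Hence, for large $k$,
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+2\eta e_k-c\,\ell_{S_k}(x_k).$$
Summing over epochs shows that $(x_{NB})$ is bounded and that $\sum\ell_{S_k}(x_k)<\infty$. The steps thus tend to zero, and any limit point of $(x_{NB})$ lies in $\mathcal X^*$. Its kernel is stable and positive definite, so Lemma 2 gives convergence.

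**$1\Rightarrow4$.** By Lemma 2, the run is fast. By Proposition 1 and Theorem 2, it remains to show that $\psi(x^*)\ne0$.

Fix the permutations, and let $z\in\mathcal X^*$ have a stable kernel. By Lemma 2, the iteration started at time $s$ from $x$ in a small ball $U_z$ about $z$ converges to a point $\Phi_s(x)$. The proof of that lemma uses only (1) and norm bounds, so it also applies to complex $x$ near $z$. The convergence is uniform, and hence $\Phi_s$ is analytic.

Since $\Phi_s$ is the identity on $\mathcal X^*\cap U_z$, the function $\psi\circ\Phi_s$ is not identically zero. Its zero set in $U_z$ is therefore null. Each update map is analytic on $\mathbb R^d$ and has an invertible differential at $z$, so it pulls null sets back to null sets.

Countably many balls $U_z$ cover the stable points of $\mathcal X^*$, and a run converging to such a point enters one of them. Thus the initial points leading to a stable limit in $\mathcal X^*\cap\{\psi=0\}$ form a null set. Fubini's theorem completes the proof. ∎

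## F Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* We may assume that $\epsilon$ is small. On $\mathcal E$, Lemma 2 gives convergence, (3), and $\|x_k-x^*\|\le C\|\rho_k\|\le CR\theta^k$. So $K(x^*)$ lies in the neighborhood $\mathcal K$ of $K^0$, and by (1) the run is $C\epsilon\theta^s$-linear from every $s$.

In Lemma 3 we take $H=\epsilon/R$, $\sigma=\|\rho_k\|$ and a fixed $\Lambda_0\in(\max_iK^0_{ii},\Lambda)$. Then $H\sigma\le C\epsilon\theta^k$. Let $\lambda=\log(1/\epsilon)$, and let $\kappa\le\frac14$ be a small constant.

*Epochs $B\ge4\kappa\lambda$.* Take $m=\lfloor\kappa(\lambda+B)\rfloor\le B/2$, so that $s=N(B-m)\ge B$. For small $\kappa$ and $\epsilon$, we have $C\epsilon\theta^B\le e^{-3\beta m}$. By Lemma 5, all these epochs are $e^{-\beta m}$-separated outside probability
$$\sum_BCe^{-c\kappa(\lambda+B)}\le C\epsilon^{c\kappa}.$$
Then $H\sigma/\tau^2\le e^{-\beta m}$, which is small.

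*Epochs $B<4\kappa\lambda$.* Let $\hat\rho_0=\rho_0$ and $\hat\rho_{k+1}=M_{S_k}(K^0)\hat\rho_k$. Products of these matrices are uniformly bounded, so (1) and (3) give $\|\hat\rho_k-\rho_k\|\le C\epsilon R$ for all $k$.

For a linked triple, $(\hat\rho_k-\hat\rho_j)_i=w^\top\rho_0$, where $w$ depends only on the permutations. As in (6) and (7), $\|w\|\ge c^{k+1}\ge\epsilon^{1/8}$ for small $\kappa$ and $\epsilon$. Bounding the volume of a slab in the unit ball gives
$$\mathbb P\big(\mathcal E,\ |w^\top\rho_0|\le\epsilon^{1/4}R\big)\le CD\epsilon^{1/8}.$$
For $j>C\lambda$ we have $\|\rho_j\|\le\epsilon R$, so those $j$ are covered by $j=\infty$. This leaves $O(\lambda^2)$ triples. Outside probability $CD\lambda^2\epsilon^{1/8}$, all early epochs are therefore $c\epsilon^{1/4}$-separated, and $H\sigma/\tau^2\le C\epsilon^{1/2}$.

Lemma 3 now gives (5) for all linked triples, and the extension theorem applies. ∎

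*Proof of Corollary 1.* For a standard Gaussian $w$, let $\Sigma_{ij}=\mathbb E[\tanh\langle w,z_i\rangle\tanh\langle w,z_j\rangle]$. The mean initial kernel is
$$K^0_{ij}=\Sigma_{ij}+\langle z_i,z_j\rangle\,\mathbb E[\tanh'\langle w,z_i\rangle\tanh'\langle w,z_j\rangle].$$

The functions $w\mapsto\tanh\langle w,z_i\rangle$ are linearly independent. To see this, restrict to a line on which the $|\langle w,z_i\rangle|$ are distinct and nonzero. All odd Taylor coefficients of $\tanh$ are nonzero, so a linear relation gives an invertible Vandermonde system. Hence $K^0\succeq\Sigma\succ0$.

By the Hermite expansion of an odd function, $\Sigma_{ij}$ has the sign of $\langle z_i,z_j\rangle$, so $K^0$ is connected. Also $K^0_{ii}=\mathbb E[\tanh^2+(1-\tanh^2)^2]<1$. Thus $K^0$ is mixing by Proposition 1.

Take $\epsilon=W^{-1/3}$ and $R=\log W$. Let $\hat\Sigma$ be the empirical version of $\Sigma$, and let $\mathcal E$ be the event
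$$\|K(x_0)-K^0\|\le\epsilon,\quad\|\hat\Sigma-\Sigma\|\le\epsilon,\quad\|r(x_0)\|\le R,\quad\max_l|v_l|\le R.$$
Chebyshev's inequality and Gaussian tail bounds give $\mathbb P(\mathcal E)=1-O(W^{-1/3})$.

The Hessian of $F_i$ is block diagonal over neurons. On $\mathcal E$, within distance $CR$ of $x_0$, its norm is $O(RW^{-1/2})=o(\epsilon/R)$. Given the hidden weights, $F(x_0)\sim\mathcal N(0,\hat\Sigma)$, so we may take $D=O(R^n)$. Theorem 4 now applies. ∎

## G Proof of Theorem 5

We work far from the origin in a narrow convex cone about $v$, where $q_{il}\ge cR^h$ with $R=\|x\|$. Call a quantity *negligible* if it is $O(R^{-a})$ for every $a$. Define
$$E=\sum_{i,l}e^{-q_{il}},\quad\phi=-\log E,\quad p_{il}=e^{-q_{il}}/E,\quad w=R^{1-h}\nabla\phi,\quad\gamma=\phi/R^h,$$
and let $w_r=\langle w,x/R\rangle$. The vector $w$ is bounded.

Euler's identity and $q_{il}=\phi-\log p_{il}$ give $w_r=h\gamma+O(R^{-h})$. Along the run, $\gamma\to\gamma^*=\min q_{il}(v)>0$. Moreover,
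$$\nabla^2\phi=\sum p_{il}\nabla^2q_{il}-\operatorname{Cov}_p(\nabla q)\preceq CR^{h-2}I, \tag{10}$$
and $\|\nabla^2\phi\|$ grows at most polynomially.

The steps are negligible. So the displacement over epoch $B$ is
$$d_B=\eta E(x_{NB})\big(\nabla\phi(x_{NB})+\text{negligible}\big).$$
We can therefore parametrize the polygon through the points $x_{NB}$ so that $\dot x=Rw+\text{negligible}$. Then $\dot R/R\to h\gamma^*$, so time runs over a half-line and $R$ grows exponentially. Differentiating $\gamma$ gives
$$\dot\gamma=\|w\|^2-w_r^2+O(R^{-h}),$$
and hence $\int(\|w\|^2-w_r^2)\,dt<\infty$.

By (10), $\frac d{dt}\|w\|^2\le C$, and we know that $w_r$ converges. If $\|w\|^2-w_r^2\ge\varepsilon$ at a late time, then it is at least $\varepsilon/2$ on a preceding interval of fixed length. This cannot happen at arbitrarily late times. Thus $w\to h\gamma^*v$.

It follows that $d_B/\|d_B\|\to v$, that $\|d_{B+1}\|/\|d_B\|\to1$, and that each step in epoch $B$ is $O(\|d_B\|)$. For $k$ in epoch $B$ and $j$ in epoch $B'>B$,
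$$x_j-x_k=\sum_{B\le t<B'}d_t+O(\|d_B\|+\|d_{B'}\|).$$
If $B'-B\ge m$ and $B$ is large in terms of $m$, then $\sum\|d_t\|\ge\frac m2\max(\|d_B\|,\|d_{B'}\|)$. So the direction of the chord is within $O(1/m)+o(1)$ of $v$.

Fix a large $m$, and let primes denote derivatives along such a chord. Since $\langle\nabla q_{il}(v),v\rangle=hq_{il}(v)>0$, we have $q_{il}'\ge cR^{h-1}$ on the chord. For large $R$, this gives $q_{il}''\le CR^{h-2}\le\frac12(q_{il}')^2$.

Put $E_i=\sum_le^{-q_{il}}\le\frac12$ and $V_i=\sum_le^{-q_{il}}(q_{il}')^2$. Then $E_i''\ge V_i/2$, and $(E_i')^2\le E_iV_i$ by the Cauchy–Schwarz inequality. Therefore
$$\ell_i''=\frac{(1+E_i)E_i''-(E_i')^2}{(1+E_i)^2}\ge0,$$
which proves the theorem with $T_0=Nm$. ∎
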